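# A Critical Speed and a Doubly Exponential Energy Bound for Semi-passive Velocity Field Control in Passive Linear Environments

Claude

*Autonomous unpublished manuscript*

**Abstract—** Semi-passive velocity field control (SPVFC) is designed to bound energy and power flow when a bound on the external force is known. This paper determines how far that assumption can be replaced by passivity of the environment, for robots with constant diagonal inertia, diagonal gains, and a velocity field kept away from its singularity.

First, the published controller has a sharp critical speed. Below it, the energy, contact force and power flow are bounded independently of the mass of a carried payload. Above it, all three can grow linearly with that mass from a fixed initial state, while the tracking error stays uniformly bounded. Under an explicit gain condition, this also happens from rest.

Second, if the dissipation is at least linear in the energy and has a larger growth exponent than the torque, the energy stays below $\exp(\exp(C(N+1)))$ in every passive linear environment of order $N$, starting from rest. SPVFC has this property once its compensation exponent is raised above one.

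Third, the double exponential cannot be removed. SPVFC attains it with an exponent between one and two, at least four axes, a large alignment gain, and no position feedback.

**Index Terms—** Energy boundedness, fundamental limitations, passive environment, semi-passive velocity field control (SPVFC).

## I. Introduction

A passive robot in contact with a passive environment never holds more energy than the two held initially. This guarantee needs no knowledge of the environment, and it motivates passive velocity field control [1]. However, dissipation eventually empties such a controller. Dang, Honji and Wada therefore added energy compensation, first for co-carrying tasks [2] and then in a general semi-passive design [3]. Their bounds on energy and power flow ([3], Theorem 3 and Corollary 1) are stated in terms of a bound on the external force, which they motivate by the finite energy of the environment. In contact, though, the force is produced by the closed loop, and a semi-passive robot can supply the environment with as much energy as time permits.

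Earlier theory does not say what survives without the force bound. Converse passivity theorems [4], [5] show that stability against all passive environments requires passivity, but they give no peak estimates for environments of limited order. Semipassivity [6] and nonlinear damping estimates [7] give boundedness for a fixed interconnection, with constants that may depend on it. Bounds that are uniform over the environment are known for linear dynamics. The peak gain exceeds the $H_\infty$ gain by at most a factor linear in the order ([8], in discrete time), and [9] studies how velocity bounds for linear oscillators depend on the dimension. The torque of SPVFC is quadratic in the velocity, so these results do not apply.

This paper shows that the answer is decided by the exponent $\zeta$ of the compensation term, which is smaller than one in [3].

1. For $\zeta\le1$, braking a payload can charge the fictitious flywheel, which strengthens the braking in turn. Theorem 1 finds the exact command speed at which this loop overcomes the compensation.
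2. For $\zeta>1$, the energy reached from rest is bounded in terms of the order of the linear environment alone. Theorem 2 proves this for a general class of controllers, uniformly over all masses, stiffnesses and damping values of the environment.
3. The bound is doubly exponential, and Theorem 3 shows that this form is optimal for the class. The example is SPVFC with $1<\zeta<2$, four axes, a large alignment gain and no position feedback.

These results concern constant inertia and a field kept away from its singularity. They do not contradict the statements of [3], whose gains are chosen after the force bound.

Section II fixes the model, and Section III proves the results. Section IV evaluates the first result for the arm simulated in [3]. Sections V and VI give limitations and conclusions.

***Notations:*** $\|\cdot\|$ is the Euclidean or induced norm, $e_1$ is the first coordinate vector, $\lfloor x\rceil^\zeta:=\operatorname{sgn}(x)|x|^\zeta$, and $x^+:=\max\{x,0\}$. Causal convolution is written $*$, and $p$ is the Laplace variable. The positive constants $c$ and $C$ may change from line to line.

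## II. Preliminaries

### A. Problem Formulation

Consider a robot and a fictitious flywheel,

$$\dot q=v,\qquad \dot v=\tau+F,\qquad \dot v_f=\tau_f, \tag{1}$$

where $q\in\mathbb R^n$ and $F$ is the external force. A constant diagonal inertia and any flywheel mass reduce to (1) by scaling the coordinates. Put $z:=(v,v_f)$ and $k:=\|z\|^2/2$.

For a reference $q_d$, a scalar $\psi\ge0$ and a constant $\rho>0$ (equal to $\sqrt{2E^a}$ in [3]), the velocity field is

$$V:=\dot q_d-\psi(q-q_d),\qquad V_f:=\sqrt{\rho^2-\|V\|^2},\qquad V^a:=(V,V_f). \tag{2}$$

The SPVFC law of [3], with alignment gain $\kappa>0$, is

$$(\tau,\tau_f)=\rho^{-2}\big(\dot V^aV^{a\top}-V^a\dot V^{a\top}\big)z+\kappa\big(V^az^\top-zV^{a\top}\big)z-s(k)\,d(z). \tag{3}$$

Here $d$ acts componentwise by $d_i(x):=K_{1i}x+K_{2i}\lfloor x\rceil^\zeta$, for $i\in\{1,\dots,n,f\}$, with positive gains. Any $\zeta>0$ is allowed.

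The function $s$ is $C^1$ and nondecreasing. It vanishes on the band $[k_-,k_+]$, is a negative constant for small $k$, and equals $\eta>0$ for large $k$. These pieces are joined by half-periods of a cosine. The first two terms of (3) do no work, so

$$\dot k=v^\top F-s(k)D(z),\qquad D(z):=z^\top d(z). \tag{4}$$

The law is singular at $\|V\|=\rho$. Fix $\bar V\in(0,\rho)$. A *run* is a solution of (1)–(3) on a finite time interval along which $\|V\|\le\bar V$. A run is *from rest* if $v(0)=0$, $v_f(0)>0$, $k(0)\in(k_-,k_+)$, and the environment has zero initial state.

For $\psi>0$, write $V=-\psi(q-q_*)$ with $q_*:=q_d+\dot q_d/\psi$. The *command speed* is at most $\bar v$ if $\|\dot q_d(0)\|\le\bar v$ and $\|\dot q_*\|\le\bar v$. Since $\ddot q_d=\psi(\dot q_*-\dot q_d)$, every such run satisfies

$$\|\dot q_d\|\le\bar v,\qquad\|\ddot q_d\|\le2\psi\bar v,\qquad\|q-q_d\|\le(\bar v+\bar V)/\psi. \tag{5}$$

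In the examples, $V$ is prescribed as a function of time and the reference is recovered afterwards. If $\psi=0$, take $\dot q_d=V$. If $\psi>0$, put $q_*=q+V/\psi$ and solve $\dot q_d=\psi(q_*-q_d)$ with $q_d(0)=q_*(0)$. Then

$$\dot q_*=v+\dot V/\psi. \tag{6}$$

### B. Fundamental Theories

**Definition 1.** A *passive linear environment of order $N$* is a relation $F=-Z(p)v$. Here $Z$ is a real rational matrix of McMillan degree $N$, counting poles at infinity, that is analytic and satisfies $Z+Z^*\succeq0$ on $\operatorname{Re}p>0$.

**Definition 2.** Let $L\ge1$. A trajectory of $\dot v=\tau+F$, under any controller, has *growth type* $(L,a,b)$ if there is an absolutely continuous energy $k\ge\|v\|^2/2$ such that $X:=1+k$ satisfies

$$X(0)\le L,\qquad\dot X\le v^\top F+L-X^a/L,\qquad\|\tau\|\le LX^b. \tag{7}$$

The next lemma combines standard facts about positive-real matrices with the Bernstein–Walsh argument [10].

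**Lemma 1.** Let $Z$ be a passive linear environment of order at most $N$, and let $\gamma>0$. The impulse response $g$ of $G(p):=((p+\gamma)I+Z(p))^{-1}$ satisfies $\|g\|\le1$, and $\int_0^t x^\top(g*x)\ge0$ for every bounded $x$. Moreover, there are $T_1,\dots,T_m>0$, with $m\le N+n$, such that

$$\|g(t)\|\le\frac{2\cdot5^m}{\gamma}\sum_{i=1}^m\frac{e^{-2t/T_i}}{T_i}. \tag{8}$$

*Proof:* On $\operatorname{Re}p>0$ we have $G+G^*\succeq0$ and $\|G(p)\|\le1/(\gamma+\operatorname{Re}p)$. Thus $G$ is stable and strictly proper, and $\|g(0)\|\le1$. The extension $g(-t)=g(t)^\top$ has Fourier transform $G+G^*\succeq0$, so it is a positive-definite function. This gives the first two claims.

List the poles $p_1,\dots,p_m$ of $G$ with multiplicity, and put $\sigma_i:=-\operatorname{Re}p_i$. The matrix $G(p)\prod_i(p-p_i)/(p+\bar p_i)$ is analytic in the left half-plane. By the maximum principle, its norm there is at most $1/\gamma$.

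Outside the disc $|p-p_i|<\sigma_i/2$ we have $|p+\bar p_i|\le5|p-p_i|$. Hence $\|G\|\le5^m/\gamma$ on the boundary of the union of these discs. Write $g(t)$ as the contour integral of $e^{pt}G(p)/(2\pi\mathrm i)$ over that boundary. The part on the $i$th circle has length at most $\pi\sigma_i$ and lies in $\operatorname{Re}p\le-\sigma_i/2$. This gives (8) with $T_i=4/\sigma_i$. ∎

## III. Main Results

### A. Realization of Slow Motions

The lower bounds are built by choosing the motion first and then solving for the field. The argument is of singular perturbation type [11]. For $v_f>0$, equation (4) reads

$$\dot k=v^\top F-\Phi(k,v),\qquad\Phi(k,v):=s(k)\,D\big(v,\sqrt{2k-\|v\|^2}\big). \tag{9}$$

Fix $k_\flat\in(0,k_-)$, independent of $\kappa$, such that $\partial_k\Phi\ge0$ whenever $k\ge k_\flat$ and $\|v\|\le(\bar V/\rho)\sqrt{2k}$. Such a number exists for the following reason. Both terms of $\partial_k\Phi=s'D+s\,\partial_kD$ are nonnegative for $k\ge k_-$. As $k\uparrow k_-$, the ratio $s'/|s|$ tends to infinity, while $\partial_kD/D$ stays bounded.

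**Lemma 2.** Fix $R>0$ and $\beta<\bar V/\rho$. The following holds for all sufficiently small $\varepsilon>0$.

Let $v$, $F$ and each $d_i(v_i)$ be $C^1$ on $[0,T]$, with derivatives bounded by $\varepsilon$. Let $v(0)=F(0)=0$ and $\|v\|+\|F\|\le R$. Let $k$ solve (9) with $k(0)\in[k_-,k_+]$, and put

$$z:=\big(v,\sqrt{2k-\|v\|^2}\big),\qquad r:=\|z\|,\qquad f:=(F,0)-s(k)d(z).$$

Suppose that throughout $[0,T]$,

$$k\ge k_\flat,\qquad\frac{\|v\|}{r}+\frac{\|f\|}{\kappa\rho r^2}\le\beta. \tag{10}$$

Then $z$ solves (1) and (3) for a field $V(t)$ with $V(0)=0$, $\|V\|\le\bar V$ and $\|\dot V\|\le C\sqrt\varepsilon$. The constant $C$ does not depend on $\varepsilon$ or $T$.

*Proof:* Since $v^\top F\le R^2$ and $\Phi\to\infty$ as $k\to\infty$, the energy stays in a fixed bounded interval. Differentiating (9) and using $\partial_k\Phi\ge0$ gives $\frac{d}{dt}|\dot k|\le C\varepsilon$, with $\dot k(0)=0$.

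If $|\dot k|=h$ at some time, then $\dot k$ has one sign and $|\dot k|\ge h/2$ on the preceding interval of length $h/(2C\varepsilon)$. The energy changes there by at least $h^2/(4C\varepsilon)$. Therefore $\dot k=O(\sqrt\varepsilon)$.

Put $\xi:=z/r$, $\Pi:=I-\xi\xi^\top$ and $x_*:=-\Pi f/(\kappa\rho r^2)$. By (10), $v_f$ is bounded away from zero, so $\dot\xi$ and $\dot x_*$ are $O(\sqrt\varepsilon)$.

We seek $V^a=\rho\nu$ with $\|\nu\|=1$. Write $\chi:=\nu^\top\xi$ and $x:=\Pi\nu$. The component of the closed-loop equation along $\xi$ is (9). The remaining component is

$$\chi\dot\nu-(\dot\nu^\top\xi)\nu=\omega,\qquad\omega:=\dot\xi-\kappa\rho r(x-x_*).$$

Because $\omega\perp\xi$, this equation holds if

$$\dot\nu=\big(\omega-(\omega^\top\nu)\nu\big)/\chi. \tag{11}$$

Solve (11), which preserves the unit sphere, from $\nu(0)=\xi(0)$. While $\|x\|\le\bar V/\rho$, the number $\chi$ is bounded below by a positive constant, and $\Delta:=x-x_*$ satisfies

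$$\dot\Delta=-\frac{\kappa\rho r}{\chi}(I-xx^\top)\Delta+O(\sqrt\varepsilon),\qquad\Delta(0)=0.$$

Since $I-xx^\top\succeq\chi^2I$, it follows that $\Delta=O(\sqrt\varepsilon)$. By (10), $\|x\|\le\beta+O(\sqrt\varepsilon)<\bar V/\rho$, so the solution continues to time $T$.

The first $n$ components of $\nu=\chi\xi+x$ have norm at most $\|v\|/r+\|x\|\le\bar V/\rho$. Its last component stays positive by continuity. Finally, $\omega$ and hence $\dot\nu$ are $O(\sqrt\varepsilon)$. ∎

### B. Critical Speed with a Payload

Let $\zeta\le1$, and let the robot carry a mass $\Lambda\ge0$, so that $F=-\Lambda\dot v$. Define

$$v_c:=\frac{\eta K_\infty}{\kappa\bar V},\qquad K_\infty:=\lim_{x\to\infty}\frac{d_f(x)}{x}. \tag{12}$$

For the exponents used in [3], $K_\infty=K_{1f}$.

**Theorem 1.** Let $\zeta\le1$ and $\psi>0$, and consider runs with command speed at most $\bar v$.

(i) If $\bar v<v_c$, then for every $k_0$, the quantities $k$, $\|F\|$ and $|v^\top F|$ are bounded uniformly over all $\Lambda$ and all runs with $k(0)\le k_0$.

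(ii) If $\bar v>v_c$, put $v_0:=\bar v$. There are an initial state $z(0)$, independent of $\Lambda$, and one run for each $\Lambda$, such that

$$\liminf_{\Lambda\to\infty}\frac{\max k}{\Lambda}\ge\frac{(v_0-v_c)^2}{2}. \tag{13}$$

On these runs, $\max\|F\|\ge c\Lambda$ and $\max|v^\top F|\ge c\Lambda$ for large $\Lambda$.

(iii) The conclusions of (ii) hold for runs from rest, with any $v_0>0$ that satisfies

$$v_0<\min\Big\{\bar v,\frac{\bar V}{\rho}\sqrt{2k_-}\Big\},\qquad\kappa\bar Vv_0>\eta\,\frac{d_f(x_+)}{x_+},\qquad x_+:=\sqrt{2k_+-v_0^2}. \tag{14}$$

*Proof:* The total energy $H:=k+\Lambda\|v\|^2/2$ satisfies $k\le H\le(1+\Lambda)k$ and $\dot H=-s(k)D(z)$. It can increase only when $k<k_-$. Hence every run obeys

$$k\le(1+\Lambda)\max\{k(0),k_-\}. \tag{15}$$

Expanding the last component of (3) gives an equation in which the force does not appear:

$$\dot v_f=-\kappa(V^\top v)v_f-s(k)d_f(v_f)+\kappa V_f\|v\|^2+\rho^{-2}(\dot V_fV-V_f\dot V)^\top v. \tag{16}$$

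*(i)* Equation (6) and $\|V\|\le\bar V<\rho$ give $\|\dot V^a\|\le C(1+\|v\|)$. Consequently $\|\tau\|\le C(1+k)$. Equation (6) also gives

$$-\kappa V^\top v=\frac{d}{dt}\frac{\kappa\|V\|^2}{2\psi}-\kappa V^\top\dot q_*.$$

Put $y:=v_f\exp(-\kappa\|V\|^2/(2\psi))$. When $|y|$ exceeds a fixed constant, $s(k)=\eta$. Since $d_f(x)/x\ge K_\infty$, equation (16) then yields

$$\frac{d|y|}{dt}\le-\kappa\bar V(v_c-\bar v)|y|+C(1+\|v\|^2).$$

Let $\hat v(t):=\max\{1,\max_{[0,t]}\|v\|\}$. The last inequality gives $|v_f|\le C\hat v^2$. From $(1+\Lambda)\dot v=\tau$ we obtain $\|\dot v\|\le C\hat v^4/(1+\Lambda)$.

The mean of $v$ over any unit interval has norm at most $\bar v+2\bar V/\psi$. Compare $v(t)$ with this mean when $t\ge1$, and with $v(0)$ otherwise. This gives

$$\hat v\le C_0+\frac{C\hat v^4}{1+\Lambda},\qquad\hat v(0)\le C_0.$$

For $\Lambda\ge C(C_0+1)^4$, the continuous function $\hat v$ cannot reach $C_0+1$, so $k$ is uniformly bounded. Smaller masses are covered by (15). The other two bounds follow from $\|F\|\le\|\tau\|\le C(1+k)$.

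*(ii)* Hold $V=-\bar Ve_1$, and put $W:=\sqrt{\rho^2-\bar V^2}$. Consider motion along the first axis, and write $v$ for the scalar velocity. Then

$$\begin{aligned}(1+\Lambda)\dot v&=-\kappa v_f(\bar Vv_f+Wv)-s(k)d_1(v),\\ \dot v_f&=\kappa v(\bar Vv_f+Wv)-s(k)d_f(v_f).\end{aligned} \tag{17}$$

Fix $w\in(v_c,v_0)$. Choose $x_0>0$ so that $s(x^2/2)=\eta$ and $\kappa\bar Vwx>\eta d_f(x)$ for all $x\ge x_0$. Start from $v=v_0$ and $v_f=x_0$.

While $v\ge w$, the flywheel accelerates and $v$ decreases at a rate of at least $\kappa\bar Vx_0^2/(1+\Lambda)$. Thus $v$ reaches $w$, and by (6) the command speed is at most $v_0$. Along the way,

$$-\frac{1}{1+\Lambda}\frac{d(v_f^2/2)}{dv}=\frac{v_f\,[\kappa v(\bar Vv_f+Wv)-\eta d_f(v_f)]}{\kappa v_f(\bar Vv_f+Wv)+\eta d_1(v)}. \tag{18}$$

The right side is positive and continuous. It tends to $v-v_c$ as $v_f\to\infty$, uniformly for $v$ in bounded subsets of $[w,\infty)$. It is therefore bounded below by a positive constant. Hence $v_f\to\infty$ as $\Lambda\to\infty$, at each fixed $v\in[w,v_0)$.

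Once $v_f$ is large, the same argument continues with $w$ replaced by any smaller number above $v_c$. Integrating (18) and applying Fatou's lemma gives, at $v=w$,

$$\liminf_{\Lambda\to\infty}\frac{v_f^2}{2\Lambda}\ge\int_w^{v_0}(v-v_c)\,dv.$$

Letting $w\downarrow v_c$ sufficiently slowly as $\Lambda\to\infty$ proves (13). At the final time, $v>v_c$ and $|F|\ge\Lambda\kappa\bar Vv_f^2/(1+\Lambda)$. This gives the force and power bounds.

*(iii)* For fixed $\Lambda$, first prescribe $v(t)=v_0(\varepsilon t)^{2/\zeta}e_1$ on $[0,1/\varepsilon]$, with $F=-\Lambda\dot v$. The power $v^\top F$ is nonpositive and tends uniformly to zero as $\varepsilon\to0$. By (9), $k$ stays in $[k_--o(1),k(0)]$, so $f=o(1)$.

The first condition in (14) now gives (10). Lemma 2 realizes the motion, and $V$ is parallel to $e_1$ by (11). For small $\varepsilon$, equation (6) shows that the command speed is below $\bar v$.

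Next, lower the first component $V_1$ to $-\bar V$ at the rate $\psi v_0$, and then hold it there. While $|v|\le\bar v$, the right side of (16) grows at most linearly in $v_f$. On any interval of fixed length, $v_f$ and $\tau$ are therefore bounded independently of $\Lambda$, and $v=v_0+O(1/\Lambda)$. In particular, the command speed stays below $\bar v$ for large $\Lambda$.

The flywheel velocity stays positive, because at $v_f=0$ equation (16) gives $\dot v_f=\kappa V_fv^2-\dot V_1v/V_f>0$.

Once $V_1=-\bar V$, equation (17) applies. Positive $s(k)$ requires $v_f\ge x_+-O(1/\Lambda)$, and $d_f(x)/x$ is nonincreasing. Thus (14) gives $\kappa\bar Vvv_f\ge s(k)d_f(v_f)$, and hence $\dot v_f\ge\kappa Wv_0^2/2$ for large $\Lambda$.

Condition (14) also implies $v_0>v_c$. The flywheel therefore reaches the level $x_0$ of part (ii) within a time independent of $\Lambda$, while $v=v_0+O(1/\Lambda)$. The argument of (ii) applies from that point. ∎

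**Remark 1.** By (15), linear growth in $\Lambda$ is the worst possible. By (5), it occurs with uniformly bounded reference speed, reference acceleration and tracking error.

The mechanism is visible in (3). At high energy, the alignment term exerts a force close to $2\kappa kV$. Braking at speed $v$ then recovers the power $2\kappa\bar Vvk$, while the compensation removes about $2\eta K_\infty k$. A fractional term with $\zeta<1$ does not affect this balance, and increasing $\kappa$ lowers the critical speed.

### C. Energy Boundedness Analysis

In Theorem 1, torque and dissipation both grow linearly with the energy. Any gap between the two exponents in favour of dissipation restores a uniform bound. The proof uses exponential weighting, a classical device of input–output theory [12], at all time scales together.

**Theorem 2.** Let $a\ge1$ and $1/2\le b<a$. Consider a trajectory of growth type $(L,a,b)$ with $v(0)=0$, in a passive linear environment of order at most $N$ with zero initial state. Then at all times

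$$k\le\exp\big(\exp(C(N+1))\big), \tag{19}$$

where $C$ depends only on $L$, $a$, $b$ and $n$.

*Proof:* Put $\mu:=b/a<1$, $\gamma:=1/(8L)$, $T_0:=4L$ and $u:=\tau+\gamma v$. Then $\|u\|\le CX^b$, and $v=g*u$ with $g$ as in Lemma 1. Fix any finite horizon, and define

$$\langle h\rangle_T(t):=\frac1T\int_0^te^{-\theta/T}h(t-\theta)\,d\theta,\qquad Y(T):=1+\max_t\langle X^a\rangle_T(t).$$

The function $Y$ is continuous and tends to $1$ as $T\to\infty$. Comparison of the kernels and Hölder's inequality give

$$Y(T')\le\frac{T}{T'}Y(T)\quad(T'\le T),\qquad\langle\|u\|\rangle_T\le CY(T)^\mu. \tag{20}$$

*Step 1: passivity on a window.* Fix $t$, and put $\phi(t'):=e^{-(t-t')/(2T)}$. Then $\phi v=g*(\phi u)+\phi\,e_T$, where

$$e_T(t'):=\int_0^{t'}g(\theta)\big(1-e^{-\theta/(2T)}\big)u(t'-\theta)\,d\theta.$$

Multiply by $(\phi u)^\top$, integrate over $[0,t]$, and use the positivity in Lemma 1. This gives

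$$-\langle u^\top v\rangle_T\le CY(T)^\mu\max\|e_T\|. \tag{21}$$

We have $(1-e^{-\theta/(2T)})e^{-\theta/T_i}\le\min\{1,T_i/T\}$. Hence (8) and (20) give

$$\max\|e_T\|\le C^{N+1}\max_{1\le i\le m}\min\{1,T_i/T\}\,Y(T_i)^\mu. \tag{22}$$

*Step 2: energy balance.* The internal energy $S:=k-\|v\|^2/2$ satisfies $0\le S\le X$. Since $\gamma\|v\|^2\le X^a/(4L)$, condition (7) gives

$$\dot S\le-u^\top v+L-\frac{3X^a}{4L}.$$

Integration by parts gives $T\langle\dot S\rangle_T=S(t)-e^{-t/T}S(0)-\langle S\rangle_T$. Together with (21), this yields, for $T\ge T_0$,

$$\frac{S(t)}{T}+\frac{\langle X^a\rangle_T(t)}{2L}\le L+1+CY(T)^\mu\max\|e_T\|. \tag{23}$$

By (22), there is a number $\Gamma=C^{N+1}\ge1$ such that

$$Y(T)^{1-\mu}\le\Gamma\Big(1+\max_{1\le i\le m}\min\{1,T_i/T\}\,Y(T_i)^\mu\Big),\qquad T\ge T_0. \tag{24}$$

*Step 3: descent through the time scales.* Let $t_1>\dots>t_\ell=T_0$ consist of $T_0$ and the distinct values $T_i>T_0$. Thus $\ell\le N+n+1$. Define

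$$B_0:=1,\qquad B_j:=(4\Gamma B_{j-1})^{1/(1-\mu)^2}.$$

We show by induction that $Y\le B_j$ on $[t_j,\infty)$. Let $T\ge t_j$, and consider the terms of the maximum in (24).

- A term with $T_i>t_j$ is at most $B_{j-1}$ by the induction hypothesis. There is no such term when $j=1$.
- A term with $T_i\le t_j$ is at most $(t_j/T)^{1-\mu}Y(T)^\mu$, by (20).

Put $B':=(4\Gamma B_{j-1})^{1/(1-\mu)}$ and $T_*:=t_j(B')^{\mu/(1-\mu)}$. Suppose that $Y(T)=B'$ for some $T\ge T_*$. The terms of the second kind are then at most $1$, and (24) gives $4\Gamma B_{j-1}\le\Gamma(1+B_{j-1})$. This is false.

Since $Y$ is continuous and tends to $1$, it follows that $Y<B'$ on $[T_*,\infty)$. On $[t_j,T_*]$, inequality (20) gives $Y\le(T_*/t_j)B'=B_j$. This closes the induction.

Consequently $Y\le B:=B_\ell$ on $[T_0,\infty)$, where

$$\log B\le\ell(1-\mu)^{-2\ell}\log(4\Gamma)\le e^{C(N+1)}.$$

*Step 4: pointwise bounds.* At $T=T_0$, every term of the maximum in (22) is at most $B^\mu$, by (20). Thus (23) gives $S\le C^{N+1}B^2$.

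Split the convolution $v=g*u$ at the lag $\theta=T_0$. The part with $\theta\le T_0$ is at most $CB^\mu$, because $\|g\|\le1$. For $\theta>T_0$, use (8). Each summand with $T_i\ge T_0$ contributes at most $C^{N+1}B^\mu$. So does each summand with $T_i<T_0$, because then $T_i^{-1}e^{-2\theta/T_i}\le T_0^{-1}e^{-\theta/T_0}$.

Therefore $k=S+\|v\|^2/2\le C^{N+1}B^2$. No constant depends on the horizon, and (19) follows. ∎

### D. A Doubly Exponential Cascade

Step 3 raises the bound to a fixed power at each time scale of the environment. The next example shows that such a loss really occurs.

An oscillator that pushes with force $A$ sustains an energy of order $A^{2/\zeta}$. At that energy, the alignment term can hold a force of order $A^{2/\zeta}$ in an orthogonal plane, and so charge the next oscillator to that level.

**Theorem 3.** Let $n\ge4$, $\psi=0$ and $1<\zeta<2$. There are $\kappa_0,\lambda>0$ with the following property. For every $\kappa\ge\kappa_0$ and every integer $J\ge1$, there are an undamped mass–spring environment of order $4J$ and a run from rest such that

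$$\|\dot q_d\|\le\bar V,\qquad\|\ddot q_d\|\le1,\qquad\max\|v\|\ge\lambda\exp\big((2/\zeta)^J\big). \tag{25}$$

*Proof:* Put $\beta:=\bar V/(2\rho)$. Choose $C_1,\delta>0$ such that, on the domain of $\Phi$,

$$\Phi(k,v)\le C_1k^{(1+\zeta)/2}\ \ (k\ge k_\flat),\qquad\Phi(k_\flat,v)\le-3\delta,\qquad C_1k_\flat^{(1+\zeta)/2}\ge3\delta. \tag{26}$$

Choose $A_0$ with $A_0^{2/\zeta-1}\ge10$, and put $A_{j+1}:=A_j^{2/\zeta}$. Then $A_0\ge10$ and $A_{j+1}\ge10A_j$. Put $\bar\alpha_j:=\lambda A_j^{1/\zeta}$, where $\lambda$ is fixed in Step 3.

*Step 1: environment and motion.* Identify the first four coordinates with $\mathbb C^2$. Let $h_j:=(1,0)$ for odd $j$ and $h_j:=(0,1)$ for even $j$. In the plane $\mathbb Ch_j$, attach a mass $c_j/j^2$ to the robot by an isotropic spring of stiffness $c_j$. With $\Pi_j$ the projection onto that plane, the force is

$$F(t)=-\sum_{j=1}^Jc_j\int_0^t\cos\big(j(t-t')\big)\,\Pi_jv(t')\,dt'. \tag{27}$$

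This environment is passive and has order $4J$.

Prescribe $v(t)=\sum_j\alpha_j(t)e^{\mathrm ijt}h_j$, with smooth real amplitudes that vanish at $t=0$. Divide time into consecutive intervals $I_1,\dots,I_J$. On $I_j$, only $\alpha_{j-1}$ and $\alpha_j$ are nonzero, and there are three phases. For $j=1$, the amplitude $\alpha_0$ is omitted.

1. While $\alpha_{j-1}=\bar\alpha_{j-1}$, the amplitude $\alpha_j$ makes a single negative unimodal pulse. Its height is at most $\min\{\lambda,\delta/(2A_J)\}$, and its integral is $-2A_j/c_j$.
2. In unit time, $\alpha_j$ rises monotonically from $0$ to $\bar\alpha_j$.
3. In unit time, $\alpha_{j-1}$ falls monotonically to $0$.

*Step 2: force and power.* Expand the cosines in (27) into exponentials, and integrate each nonresonant term by parts. The total variation of $\alpha_j$ is at most $2\lambda+2\bar\alpha_j$, whatever the stiffnesses. Hence

$$F=\sum_j\varphi_j(t)e^{\mathrm ijt}h_j+\tilde F,\qquad\varphi_j(t):=-\frac{c_j}{2}\int_0^t\alpha_j,\qquad\|\tilde F\|\le C(J)\max_jc_j,$$

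where $C(J)$ does not depend on the stiffnesses.

Choose $c_J,c_{J-1},\dots,c_1$, in this order, so small that

$$\|\tilde F\|\le1,\qquad|v^\top\tilde F|\le\delta,\qquad\frac{c_j}{2}\int\alpha_j^+\le\frac{A_j}{10}.$$

The last requirement can be met because the length of time for which $\alpha_j>0$ is already fixed when $c_j$ is chosen.

Now $\varphi_j=0$ before $I_j$, and $0\le\varphi_j\le A_j$ always. Also $\varphi_j\ge0.9A_j$ whenever $\alpha_j>0$.

On $I_j$, the two active amplitudes lie in different planes. For $l\in\{j-1,j\}$, the other functions $\varphi_i$ belonging to the plane of $l$ sum to at most $A_l/99$. A positive $\alpha_l$ therefore contributes at least $\alpha_lA_l/2$ to the power. A negative $\alpha_j$ contributes at least $-2|\alpha_j|A_j\ge-\delta$. With $Q:=\sum_l\alpha_l^+A_l$, we obtain

$$v^\top F\ge Q/2-2\delta,\qquad\|F\|\le2A_j\ \text{ on }I_j. \tag{28}$$

*Step 3: an energy barrier.* Define the Lipschitz function

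$$\underline k(t):=\max\Big\{k_\flat,\ \big(Q(t)/(4C_1)\big)^{2/(1+\zeta)}\Big\}.$$

We have $(\alpha_l^+)^{1+\zeta}\le\lambda^\zeta Q$, and negative amplitudes are at most $\lambda$ in size. A sufficiently small $\lambda$, independent of $J$ and $\kappa$, therefore ensures

$$\|v\|\le(\beta/2)\sqrt{2\underline k}. \tag{29}$$

In either case of the maximum defining $\underline k$, inequalities (26) and (28) give

$$v^\top F-\Phi(\underline k,v)\ge\delta. \tag{30}$$

On $I_j$ with $j\ge2$, at least one of $\alpha_{j-1}$ and $\alpha_j$ is at its peak value. Thus $Q\ge\lambda A_{j-1}^{(1+\zeta)/\zeta}$, and $\underline k\ge cA_{j-1}^{2/\zeta}=cA_j$. On $I_1$ we have $\underline k\ge k_\flat\ge cA_1$.

By (28), $\|F\|\le C_2\underline k$, with $C_2$ independent of $J$ and $\kappa$. Since $\zeta<2$, we may enlarge $C_2$ so that $\|s(k)d(z)\|\le C_2k$ for all $k\ge k_\flat$. Set $\kappa_0:=2C_2/(\rho\beta)$.

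*Step 4: slowing down.* Replace $v(t)$ and $F(t)$ by $v(\varepsilon t)$ and $F(\varepsilon t)$. They satisfy (27) with stiffnesses $\varepsilon c_j$ and frequencies $\varepsilon j$, which is again a mass–spring environment of order $4J$.

Solve (9) from $k(0)\in(k_-,k_+)$, so that $k(0)>\underline k(0)$. For small $\varepsilon$, the Lipschitz constant of $\underline k(\varepsilon t)$ is below $\delta$. Inequality (30) then prevents $k(t)$ from reaching $\underline k(\varepsilon t)$.

Together with (29) and $\kappa\ge\kappa_0$, this proves (10). Each $d_i$ is $C^1$ because $\zeta>1$. For small $\varepsilon$, Lemma 2 therefore gives a run with $\dot q_d=V$ and $\|\dot V\|\le1$. Its final speed is

$$\bar\alpha_J=\lambda A_0^{(2/\zeta)^J/\zeta}\ge\lambda\exp\big((2/\zeta)^J\big).\qquad∎$$

**Corollary 1.** Fix $\psi\ge0$. Let $\mathcal E(N)$ be the supremum of $k$ over all runs from rest with $\|\ddot q_d+\psi\dot q_d\|\le1$, in all passive linear environments of order at most $N$.

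(i) If $\zeta\le1$ and $\kappa$ is sufficiently large, then $\mathcal E(1)=\infty$.

(ii) If $\zeta>1$, then for every choice of gains there is $C$ such that $\mathcal E(N)\le\exp(\exp(C(N+1)))$ for all $N$.

(iii) If $1<\zeta<2$, $\psi=0$, $n\ge4$ and $\kappa$ is sufficiently large, then $cN\le\log\log\mathcal E(N)\le CN$ for all large $N$.

*Proof:* *(i)* For $\psi>0$, apply Theorem 1(iii) with $\bar v=1/\psi$. Condition (14) holds for small $v_0$ and large $\kappa$. The motion stays on the first axis, so the order-one environment $Z(p)=\Lambda p\,e_1e_1^\top$ produces the same force.

For $\psi=0$, use the fields $V(t)$ constructed for $\psi=1$ and $\bar v=1/2$. They satisfy $\|\dot V\|\le1$.

*(ii)* We have $\|\dot V\|\le1+\psi\|v\|$. Equations (3) and (4) then give (7) with $a=(1+\zeta)/2$ and $b=\max\{1,\zeta/2\}<a$. Theorem 2 applies.

*(iii)* Combine (ii) with Theorem 3 for $J=\lfloor N/4\rfloor$. ∎

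**Remark 2.** Theorem 2 also applies if the fractional term of [3] is kept and a superlinear term is added to it. In Theorem 3, the quantity that grows is the physical speed of the robot, and not only the energy of the fictitious flywheel.

## IV. Numerical Example

Theorem 1 applies to the two-link arm simulated in [3]. Let the end-effector hold the rim of a frictionless turntable that is coaxial with the base joint. The elbow angle, and hence the inertia entry $M_{11}$, is then constant. Let the reference move only the base joint. The base-joint and flywheel equations reduce to (1)–(3) with $n=1$, $v=\sqrt{M_{11}}\,\dot q_1$ and $v_f=\sqrt{m_f}\,\dot q_f$. The turntable is the payload.

The parameters of [3] become

$$\rho=\sqrt{20},\quad\kappa=0.5,\quad\eta=1,\quad\zeta=0.6,\quad[k_-,k_+]=[9,11],\quad K_{1f}=0.2,\quad K_{2f}=2\cdot10^{-0.8}.$$

For $\bar V=4$, formula (12) gives $v_c=0.1$. At this speed, the arm has a kinetic energy of 0.005 J.

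Condition (14) holds for $v_0=0.2$ and any $\bar v>0.2$, since $\kappa\bar Vv_0=0.4$ and $d_f(x_+)/x_+<0.372$. A cruising energy of 0.02 J in the arm is therefore enough to start the runaway from rest. For comparison, the arm begins the simulations of [3] with about 0.22 J. These values are evaluations of the formulas above, not simulation results.

## V. Discussion and Limitation

For the exponents of [3], passivity of the environment cannot in general replace the force bound, even when the environment is a single mass. Two remedies follow from the results. Keeping the command speed below $v_c$ protects against every payload mass, as long as the field stays within its margin. Superlinear compensation protects against every passive linear environment of a given order, under the same margin. Theorem 3 shows, however, that the second guarantee can be far too weak to serve as a safety limit.

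The results leave several cases open.

- Theorem 1 does not treat $\bar v=v_c$, or environments other than payloads below the critical speed. Its threshold is exact when a moving payload and a charged flywheel are allowed initially. From rest, condition (14) is only sufficient.
- For $\zeta>1$, the true growth of $\mathcal E(N)$ is not determined when $\psi>0$, $\zeta\ge2$, $n<4$, or $\kappa$ is small.
- The upper bounds assume constant inertia. Theorem 2 bounds the energy and the actuator torque, but not the instantaneous contact force.
- The examples use long horizons, unrestricted travel and unsaturated actuators, all of which the model of [3] permits.

## VI. Conclusion

For constant inertia and a large alignment gain, the exponent one separates two behaviours of SPVFC in passive linear environments. At or below it, a single payload defeats every uniform bound on energy, force and power flow, and the onset is governed by an explicit critical speed. Above it, the energy reached from rest has a bound that depends on the environment only through its order. That bound is doubly exponential, and velocity tracking on four axes with $1<\zeta<2$ shows that this form cannot be improved in general.
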